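\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\Box$\medskip}
\newcommand{\set}[1]{\left\{{#1}\right\}}
\newcommand{\umin}{u_{\min}}
\newcommand{\umax}{u_{\max}}

\title{Distributed Video-on-Demand with Reliable Boxes:\\
A Short Proof of the Linear Catalog Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ reliable boxes that store videos and stream them to each
other, using $c\ge 2$ connections per video. Their average upload is $u$,
their average storage is $d\ge 2$, and the storage of each box is proportional
to its upload. The set of viewers of a video, counted over those still
present, grows by at most a factor $\mu$ and an additive constant per start-up
delay. Viennot, Boufkhad, Mathieu, de Montgolfier and Perino showed that, when
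$u\ge\max\set{1+\frac1c,\mu}$, random allocation and maximum flow scheduling
serve every sequence of demands with high probability, for a catalog of size
$\Omega(dn/\log_u d)$.

We give a short proof of this theorem, made of Hall's theorem and one union
bound. It treats heterogeneous boxes directly and uses $\log_u d+O(1)$ copies
of each video. The constant depends on $u$, $c$, the growth parameters and the
start-up delay. If every box has upload greater than $\mu$, the dependence on
the delay can be replaced by a dependence on the smallest upload. We show that
this scheduler cannot avoid the dependence on the delay in a homogeneous
system with $u=\mu$, nor when many boxes have upload below $\mu$.

\medskip\noindent\textbf{Key-words:} video-on-demand, peer-to-peer, random
allocation, Hall's theorem
\end{abstract}

\section{Introduction}

\subsection{Background}

A fully distributed video-on-demand system has no server. The catalog is
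spread over the \emph{boxes} of the users, and every stream that one box plays
is uploaded by others. Total storage grows linearly with the number $n$ of
boxes, and one would like the catalog to do the same. A typical video then has
only a constant number of primary copies, although any number of users may ask
for it.

Two mechanisms make this possible. Random placement spreads the requests for
different videos over many boxes. Playback caching lets the early viewers of a
video feed the later ones. The difficulty is that both mechanisms draw on the
same upload capacity, and that an adversary who knows the placement can make
them compete.

\subsection{Related Work}

Suh \emph{et al.}~\cite{push} proposed to push the primary copies onto set-top
boxes. Boufkhad \emph{et al.}~\cite{iptps} obtained a linear catalog from
random allocation and maximum flow, for identical boxes and pairwise distinct
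requests. Tan and Massouli\'e~\cite{tan} study placement when demands are
stochastic.

The result that we reprove is Theorem~3 of Viennot \emph{et al.}~\cite{vod},
which allows repeated requests and heterogeneous boxes. Its proof bounds the
expected number of multisets of requests that violate Hall's condition. This
gives a double sum, over the size of a multiset and the size of its support,
which is estimated by splitting it at its smallest term. A modification for
heterogeneous boxes is then outlined, and boxes with a small upload are handled
by an emulation lemma. The same authors later obtained a linear catalog for
homogeneous systems with any $u>1$, and for heterogeneous ones under balance
conditions~\cite{ipdps}. That result concerns a modified scheme, and we do not
reprove it. To our knowledge, its analysis also sums over multisets of
requests.

Our tools are classical. Union bounds for the expansion of random bipartite
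graphs go back to Pinsker~\cite{pinsker}, and expansion is combined with
Hall's theorem to serve distinct requests in batch codes~\cite{batch}.
Sanders, Egner and Korst~\cite{sek} analyze random replication through the
data whose copies all lie in a given set of disks, and we take the same point
of view. The scheme itself, the idea that caches absorb repeated requests, and
the relays of Section~\ref{sec:poor} come from~\cite{vod}.

\subsection{Contribution}

Our proof deals with the requests before any probability is computed. Suppose
that Hall's condition fails on requests for $j$ distinct stripes (a stripe is
one of the $c$ substreams of a video). A deterministic count shows that the
boxes able to serve these requests number $O(j)$ and own a fraction $O(j/n)$
of the storage, and never more than $1/u$ of it. Yet they hold every copy of
the $j$ stripes. We call such a set of boxes a \emph{trap}. Traps are a
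feature of the allocation alone, and a union bound over the single index $j$
excludes them (Lemma~\ref{lem:trap}). No multisets are counted, and neither a
separate heterogeneous argument nor an emulation is needed.

Theorem~\ref{th:main} keeps the hypotheses of~\cite{vod}: no failures, storage
proportional to upload, $c\ge 2$ and $u\ge\max\set{1+\frac1c,\mu}$. The bound
on swarm growth is made precise in Section~\ref{sec:model}.

The role of the start-up delay $t_S$, measured in video durations, needs some
care. When $t_S$ is a constant, we prove the theorem for all these systems,
with a hidden constant that may be exponential in $1/t_S$. When every box has
upload greater than $\mu$, we also get a constant that does not involve $t_S$.
This second bound covers swarms that grow exponentially up to size $n$. For
such swarms the statement becomes false if $u=\mu$ in a homogeneous system, or
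if many boxes have upload below $\mu$ (Theorem~\ref{th:necessary}). In the
latter case relays restore it, given more average upload than~\cite{vod} asks
for (Theorem~\ref{th:relay}).

Section~\ref{sec:model} sets up the model and Section~\ref{sec:necessary}
gives the two counterexamples. The whole proof of the main theorem is in
Sections~\ref{sec:alloc} and~\ref{sec:flow}, and it uses nothing from
Section~\ref{sec:necessary}. Relays are discussed in Section~\ref{sec:poor}
and Appendix~A.

\section{Model}
\label{sec:model}

We use the model of~\cite{vod} without node failures.
Table~\ref{tab:parameters} collects the notation.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
$n$, $m$ & Number of boxes, number of videos in the catalog.\\
$u_b$, $d_b$ & Upload (in streams) and storage (in videos) of box $b$.\\
$u$, $d$ & Averages of $u_b$ and $d_b$ over all boxes.\\
$\umin$, $\umax$ & Smallest and largest upload.\\
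$U_E$ & Total upload $\sum_{b\in E}u_b$ of a set $E$ of boxes.\\
$s=c$ & Number of stripes, and of connections, per video.\\
$k$ & Number of primary copies of each stripe.\\
$t_S$ & Start-up delay.\\
$\mu$, $v_S$ & Multiplicative and additive bounds on swarm growth.\\
\hline
\end{tabular}
\caption{Key parameters}
\label{tab:parameters}
\end{table}

\paragraph{Video system.}
An $(n,u,d)$-\emph{video system} has $n$ boxes, with average upload $u$ and
average storage $d$. It is \emph{homogeneous} if all boxes are identical, and
\emph{proportionally heterogeneous} if $d_b=\frac du u_b$ for every $b$. In
both cases a set $E$ of boxes owns a fraction $U_E/(un)$ of the storage.

Videos have rate $1$ and duration $1$. Each is cut into $s=c$ \emph{stripes}
of rate $1/s$. Box $b$ has $u_bs$ upload \emph{slots} and $d_bs$ storage
\emph{cells}, each sufficient for one stripe. These numbers are integers, and
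we assume $ds\ge 1$.

\paragraph{Connections.}
A box plays at most one video at a time, and it issues one \emph{request} for
each stripe of that video. Its \emph{position}, in $[0,1)$, is the time since
it began. The boxes playing $v$ form the \emph{swarm} $Z_v$. A request can be
served by a box that stores a primary copy of the stripe. By playback caching,
it can also be served by a member of the same swarm that is at least $t_S$
ahead of the requester. A \emph{schedule} gives each request its own slot on a
box that can serve it.

\paragraph{Swarm growth.}
Let $P_v(z)$ be the number of boxes currently playing $v$ at position $z$ or
beyond. For some constants $\mu,v_S\ge1$, we require at all times that
\begin{equation}
\label{eq:growth}
P_v(z)\le \mu\,P_v(z+t_S)+v_S
\qquad\text{for every video $v$ and every $z\ge0$.}
\end{equation}

This covers both forms of the assumption in~\cite{vod}. The first form lets a
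swarm be multiplied by $\mu$ within time $t_S$, and lets an empty swarm
receive $v_S$ boxes. Inequality~\eqref{eq:growth} is this bound, counted over
the boxes that are still in the swarm. The proof in~\cite{vod} implicitly
counts in the same way. Some such restriction on departures is necessary,
since otherwise the leaders could leave a large group of simultaneous arrivals
with only the primary copies to rely on.

The second form, given in~\cite{vod} as the precise one, allows at most
$\mu^{t/t_S}$ events per swarm in a period of length $t$. At most $\mu$
members then have their position in $[z,z+t_S)$, so that
\begin{equation}
\label{eq:events}
P_v(z)\le P_v(z+t_S)+\mu .
\end{equation}
This implies~\eqref{eq:growth} with $v_S=\mu$.

Since $P_v(z)=0$ for $z\ge1$, iterating~\eqref{eq:growth} shows that every
swarm has size at most
\[
W=v_S\sum_{0\le i<1/t_S}\mu^i .
\]

\paragraph{Video scheme.}
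The primary copies are placed once and for all. A \emph{strong adversary}, who
sees the placement and all connections, then makes boxes start, stop or switch
videos, subject only to~\eqref{eq:growth}. The scheduler must produce a
schedule after each of these events.

\section{Necessary Conditions for Short Start-up Delays}
\label{sec:necessary}

We first identify two situations in which no fixed number of copies works for
all values of $t_S$. The second one is already described informally
in~\cite[Section~4.4]{vod}.

\begin{theorem}
\label{th:necessary}
Fix any allocation of $m\ge k+2$ videos with $k$ copies per stripe. Let
$q<1/t_S$ be a positive integer with $n\ge\mu q+k+1$, and suppose that one of
the following holds:
\begin{enumerate}
\item[(i)] the system is homogeneous, $u=\mu$ and $q\ge(k+2)ks$;
\item[(ii)] for some $\delta>0$, at least $q$ boxes have upload at most
$\mu-\delta$, and $\delta q\ge ks\umax+k+1$.
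\end{enumerate}
Then some sequence of arrivals respecting~\eqref{eq:growth} leads to a state
with no schedule. This remains true if a box needs no slot to read a stripe
that it stores.
\end{theorem}

\begin{proof}
Let the boxes of a set $Z$ of size $q$ start a video $v$ at times
$0,t_S,\dots,(q-1)t_S$. At time $qt_S<1$, let $\lfloor\mu q\rfloor-q$ other
boxes join them. Inequality~\eqref{eq:growth} holds up to and including that
time, and the newcomers are ahead of nobody. At most $ks$ requests of the
swarm are for a stripe that the requester stores.

In case (i), choose $Z$ so that it contains all the copies of $v$ and of $k+1$
other videos. At time $qt_S$, let $k+1$ boxes outside the swarm start these
other videos, one each. Only boxes of $Z$ can serve any request. They have
$\mu qs$ slots, but at least $(\lfloor\mu q\rfloor+1)s$ requests need one.

In case (ii), form $Z$ from boxes with upload at most $\mu-\delta$. Only $Z$
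and the at most $ks$ boxes storing part of $v$ can serve the swarm. Their
upload is at most $(\mu-\delta)q+ks\umax\le\mu q-k-1$, which is less than the
demand of at least $\lfloor\mu q\rfloor-k$.
\end{proof}

The number of copies computed in~\cite{vod} does not depend on $t_S$, even for
$u=\mu$. The reason is that its proof credits $i_2$ repeated stripe requests
with $i_2/\mu$ caching boxes. A single box caches all $s$ stripes of its
video, so the guaranteed number is about $s$ times smaller, and the corrected
count leaves no margin when $u=\mu$.

\section{Strong Adversary Video Scheme}
\label{sec:strong}

\subsection{Random Allocation}
\label{sec:alloc}

The \emph{random regular allocation} stores $m=\lfloor dn/k\rfloor$ videos. It
sends the $kms$ stripe copies to the $dns$ cells by a uniformly random
injection. When $dn/k$ is an integer, this is the random permutation
of~\cite{vod}.

Fix real numbers $\lambda>0$ and $\beta>1$. A set of boxes is a \emph{trap} if,
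for some integer $j\ge1$,
\begin{itemize}
\item it contains all the copies of $j$ stripes,
\item it has at most $\lambda j$ boxes, and
\item it owns at most a fraction $\min\set{\lambda j/n,\,1/\beta}$ of the
storage.
\end{itemize}

\begin{lemma}
\label{lem:trap}
If $k\ge K(\beta,\lambda):=\log_\beta(ds)+(\lambda+2)\log_\beta(e\beta)$, the
probability that a trap exists is less than $\lambda/n$.
\end{lemma}

\begin{proof}
Note that $k\ge\lambda+2$. Fix $j$ and put $p=\min\set{\lambda j/n,1/\beta}$,
so that $p<1$ and $pn\le\lambda j$. The number of sets of at most $\lambda j$
boxes is at most
\[
\sum_E p^{|E|-\lambda j}=p^{-\lambda j}(1+p)^n\le(e/p)^{\lambda j},
\]
where the sum runs over all sets of boxes. The number of sets of $j$ stripes
is
\[
\binom{ms}{j}\le\Big(\frac{e\,dns}{kj}\Big)^j\le(e\,ds/p)^j,
\]
since $n/j\le\lambda/p$ and $\lambda\le k$.

Now fix $j$ stripes and a set of boxes owning at most a fraction $p$ of the
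cells. Place the $kj$ copies one at a time. As long as they all fall in the
set, its share of the free cells does not increase. They therefore all fall in
it with probability at most $p^{kj}$.

The choice of $k$ gives
$p^{k-\lambda-2}\le\beta^{\lambda+2-k}\le1/(e^{\lambda+2}ds)$. Multiplying the
three bounds, a trap exists for this $j$ with probability at most
\[
\big(e^{\lambda+1}ds\,p^{k-\lambda-1}\big)^j\le(p/e)^j
\le\frac{\lambda}{n}\,je^{-j}.
\]
Finally, $\sum_{j\ge1}je^{-j}=e/(e-1)^2<1$.
\end{proof}

\subsection{Maximum Flow Scheduler}
\label{sec:flow}

After each event, the \emph{maximum flow scheduler} computes a maximum
matching between requests and slots. It thus finds a schedule whenever there
is one. Hall's theorem~\cite{hall} states that a finite bipartite graph has a
matching covering one side if and only if every subset $X$ of that side has at
least $|X|$ neighbors.

\begin{theorem}
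\label{th:main}
Consider a proportionally heterogeneous $(n,u,d)$-video system with
$u\ge\max\set{1+\frac1c,\mu}$ and $c\ge2$. Choose either
\[
\text{(a)}\quad\lambda=W,\qquad\text{or, if $\umin>\mu$,}\qquad
\text{(b)}\quad\lambda=\frac{v_S}{s(\umin-\mu)},
\]
and let $k=\lceil K(u,\lambda)\rceil$. With probability at least
$1-\lambda/n$ over the random regular allocation, the maximum flow scheduler
handles every infinite sequence of strong adversarial events that
respects~\eqref{eq:growth} and contains no failure. We have
$k=\log_u d+O(1)$, so the catalog size is $\Omega(dn/\log_u d)$ for $d\ge2$.
The hidden constants depend only on $u$, $c$ and $\lambda$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trap} with $\beta=u$, it suffices to show that if any state
satisfying~\eqref{eq:growth} has no schedule, then there is a trap.

In such a state, Hall's theorem gives a set $X$ of requests such that the set
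$E$ of boxes able to serve at least one of them satisfies
\begin{equation}
\label{eq:hall}
sU_E<|X|.
\end{equation}
Let $j$ be the number of distinct stripes requested in $X$. All their copies
lie in $E$. Since $|X|\le ns$, the fraction $U_E/(un)$ of the storage owned by
$E$ is less than $1/u$. Hence $E$ is a trap provided that
\[
|E|\le\lambda j\qquad\text{and}\qquad U_E\le u\lambda j .
\]

(a) Remove from $E$ any box with zero upload, as such a box stores nothing.
Each stripe is requested at most $W$ times, so $|E|\le sU_E<|X|\le Wj$. This
gives both inequalities.

(b) Take one of the $j$ stripes, say from video $v$, and let $z$ be the
smallest position of a box that requests it in $X$. At most $P_v(z)$ requests
of $X$ are for this stripe. The $P_v(z+t_S)$ members of $Z_v$ at position
$z+t_S$ or beyond can serve that box, so they belong to $E$.
By~\eqref{eq:growth}, the stripe accounts for at most $\mu|E\cap Z_v|+v_S$
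requests of $X$. Swarms are disjoint and each has $s$ stripes, so summing
gives
\[
|X|\le\mu s|E|+v_Sj .
\]
With~\eqref{eq:hall} and the definition of $\lambda$, we get
\[
\umin|E|\le U_E<\mu|E|+(\umin-\mu)\lambda j .
\]
The outer terms give $|E|<\lambda j$. The right-hand inequality then gives
$U_E<\umin\lambda j\le u\lambda j$.
\end{proof}

Choice (a) is the theorem of~\cite{vod} for a constant start-up delay. Of the
hypothesis on $u$, it uses only $u>1$. This does not conflict with the lower
bound on $u$ in~\cite[Theorem~1]{vod}, which lets a swarm grow during
$\log_\mu n$ start-up delays. Choice (b) applies to that regime too, as it
does not involve $t_S$. It gives $\lambda\le v_S$ whenever
$\umin\ge\mu+\frac1c$. For homogeneous systems it covers every admissible
$u>\mu$, and Theorem~\ref{th:necessary} excludes $u=\mu$.

Under the event-counting assumption of~\cite{vod}, the case $u=\mu$ also has a
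constant that does not involve $t_S$. Indeed, \eqref{eq:events} lets us apply
(b) with $(1,\mu)$ in place of $(\mu,v_S)$. If
$\umin\ge\max\set{1+\frac1c,\mu}$, this yields
\[
\lambda=\frac{\mu}{s(\umin-1)}\le\frac{\umin}{s(\umin-1)}
\le\frac{s+1}{s}\le\frac32 .
\]

\subsection{Poor Upload Capacity Boxes}
\label{sec:poor}

Theorem~\ref{th:main}(a) already allows boxes with upload below $\mu$. To
serve many such boxes with a constant that does not depend on $t_S$, the
scheme must be changed, by Theorem~\ref{th:necessary}(ii). Following~\cite{vod},
we let other boxes act on their behalf.

For each box $b$ and each index $i\in\set{1,\dots,s}$, fix a box $h(b,i)$.
Whatever video $b$ plays, $h(b,i)$ requests and caches its $i$th stripe in
place of $b$. If $h(b,i)\ne b$, this box is a \emph{relay}, and it forwards
the stripe to $b$ through a reserved slot. The maximum flow scheduler runs on
the unreserved slots. As in~\cite{vod}, each relayed stripe costs one more
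connection, one more hop at start-up and cache space $1/s$.

\begin{theorem}
\label{th:relay}
Consider a proportionally heterogeneous $(n,u,d)$-video system and a real
number $\nu>\mu$. Put $o_b=\min\set{s,\lfloor u_bs/\nu\rfloor}$ and
$f=1-\frac1{ns}\sum_b o_b$, and suppose that
\[
u\ge\nu+f+\frac{\nu+1}{s}.
\]
Let $\lambda=v_S(\nu+1)/(\nu-\mu)$ and $k\ge K\big(u/(1+f),\lambda\big)$. Then
there is a choice of $h$, relaying a fraction $f$ of the pairs $(b,i)$, with
the following property. With probability at least $1-\lambda/n$ over the
random regular allocation, every state that satisfies~\eqref{eq:growth} has a
schedule.
\end{theorem}

The proof, in Appendix~A, repeats the count above. We do not claim that the
condition on $u$ is optimal. However, these relays require $u\ge1+f$, since
$(1+f)ns$ stripes are uploaded when all boxes play. The reduction
in~\cite[Lemma~1]{vod} asks only for $u\ge\mu$, but it does not deduct the
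forwarding slots from the upload left to the scheduler.

\section{Conclusion}

For reliable boxes with storage proportional to upload and bounded swarm
growth, the maximum flow scheduler can fail only if the allocation contains a
trap, and $\log_u d+O(1)$ random copies per stripe make traps unlikely. This
proves the linear catalog bound of~\cite{vod} for every constant start-up
delay, and uniformly in the delay when every box has upload greater than
$\mu$. We leave open the exact upload threshold for relaying schemes when many
boxes are poor and the delay is arbitrarily short.

\section*{Appendix A}

\subsection*{Poor Upload Capacity Boxes}

\noindent\textbf{Proof of Theorem~\ref{th:relay}.}
Set $h(b,i)=b$ for $i\le o_b$, which leaves $fns$ pairs to be relayed. We
distribute them so that the number $r_b$ of pairs relayed by box $b$ satisfies
\begin{equation}
\label{eq:load}
\nu o_b+(\nu+1)r_b\le u_bs .
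\end{equation}
This is possible because the hypothesis on $u$ gives
\[
\sum_b\Big\lfloor\frac{u_bs-\nu o_b}{\nu+1}\Big\rfloor
\ge\frac{uns-\nu(1-f)ns}{\nu+1}-n\ge fns .
\]
A box with $o_b<s$ has $r_b=0$, so no box is its own relay.

We use Lemma~\ref{lem:trap} with $\beta=u/(1+f)>1$. If a state has no
schedule, Hall's theorem gives a set $X$ of requests, for $j$ distinct
stripes, whose set $E$ of possible servers satisfies
\[
sU_E<|X|+\sum_{b\in E}r_b .
\]
All copies of the $j$ stripes lie in $E$. The right-hand side is at most
$(1+f)ns$, so $E$ owns less than a fraction $1/\beta$ of the storage.

Suppose that stripe $i$ of video $v$ is requested in $X$, and let $z$ be the
smallest position of a viewer for whom it is requested there. Every
$b\in Z_v$ at position $z+t_S$ or beyond has $h(b,i)\in E$.
By~\eqref{eq:growth}, this stripe accounts for at most
$\mu\,|\{b\in Z_v:h(b,i)\in E\}|+v_S$ requests of $X$. When we sum over the
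$j$ stripes, each pair $(b,i)$ is counted at most once. Hence
$|X|\le\mu\sum_{b\in E}(o_b+r_b)+v_Sj$. Using~\eqref{eq:load} and
$\mu\le\frac{\mu+1}{\nu+1}\nu$, we obtain
\[
sU_E<\sum_{b\in E}\big(\mu o_b+(\mu+1)r_b\big)+v_Sj
\le\frac{\mu+1}{\nu+1}\,sU_E+v_Sj ,
\]
that is, $sU_E<\lambda j$. A box with zero upload neither stores nor caches
anything here, so $|E|\le sU_E<\lambda j$. Also $U_E/(un)<\lambda j/n$. Thus
$E$ is a trap, and a trap exists with probability less than $\lambda/n$.
\hfill$\Box$

\end{document}
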